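# Learning to Route with the Exact Optimal Regret Constant: Polynomial Time per Packet Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic online shortest path routing with end-to-end feedback on a directed acyclic network with $d$ links. Zhu and Modiano gave an efficient algorithm with instance-dependent regret $O((d^2\ln T+d^3)\Delta_{\max}/\Delta_{\min}^2)$. We give an algorithm with regret $c^*\ln T+o(\ln T)$, where $c^*$ is the Graves–Lai constant, so the leading term is exactly optimal on every instance. The remainder is explicit and polynomial in $d$. The algorithm uses polynomial memory and polynomial time per packet, and its worst case regret has leading term $O(d\sqrt T)$. It spreads an exponentially long computation over rounds that cost almost no regret. We show that a superpolynomial total computation cannot be avoided. Approximating $c^*$ within a fixed factor larger than one is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy with total running time polynomial in $d$ and $\ln T$ comes within that factor with a polynomial remainder.

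## 1 Introduction

A sender routes $T$ packets across a directed acyclic network whose $d$ links have unknown mean delays. For each packet it sees only a noisy total delay. This is the situation of an overlay node whose traffic crosses legacy devices that report nothing. The number $K$ of paths may be exponential in $d$, so the sender can neither store them all nor inspect them all before sending a packet.

Zhu and Modiano [1] explore a basis of the paths uniformly until the two best estimated paths separate. Their main theorem gives instance-dependent regret $O((d^2\ln T+d^3)\Delta_{\max}/\Delta_{\min}^2)$ and worst case regret $\widetilde O(d\sqrt T)$. Here $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest gaps of suboptimal paths. Ito et al. [7] later gave an efficient algorithm whose coefficient of $\ln T$ is of the order of a sum of inverse link gaps.

The best possible coefficient is the value $c^*$ of a convex program [2, 3]. For routing, this program has exponentially many variables and constraints. The algorithms known to attain it [3–6] work with an explicit list of actions. When individual link delays are observed, the corresponding program can be solved efficiently [8]. For end-to-end feedback, the following question remains.

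*Can a policy that spends polynomial time on each packet attain the exact optimal coefficient, with lower-order terms that are polynomial in the size of the network?*

We show that it can. Our contributions are as follows.

- We compute nearly optimal cost-weighted exploration designs over all paths in polynomial time (Theorem 2).
- Our main result is an algorithm with regret $c^*\ln T$ plus a polynomial remainder, using polynomial memory and polynomial time per packet. Its worst case regret has leading term $O(\sqrt{dT\ln K})$ (Theorem 6).
- We prove that $c^*$ is NP-hard to approximate within some constant factor. As a consequence, "polynomial time per packet" cannot be strengthened to total time polynomial in $d$ and $\ln T$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 8).

Section 2 gives the model, and Section 3 constructs the designs. Section 4 treats a single verification stage as a warm-up. Section 5 presents the main algorithm, and Section 6 the hardness result. Section 7 discusses related works, and Section 8 concludes. All proofs are in Appendix A.

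## 2 Problem Formulation

### 2.1 Notation

We write $\|x\|_A^2=x^\top Ax$. The letter $C$ denotes an absolute constant that may change from line to line. For upper bounds on running time we count operations on real numbers.

### 2.2 Model

The network has a source $\mathsf s$ and a destination $\mathsf t$, and each of its $d$ links lies on an $\mathsf s$–$\mathsf t$ path. Let $\mathcal A\subseteq\{0,1\}^d$ be the set of these paths, let $K=|\mathcal A|\ge2$, and put $\kappa=\ln(2K)$. Let $\mathcal U$ be the span of $\mathcal A$ and $d_0$ its dimension, so that $K\le2^{d_0}$. Let $\mathcal W$ be the span of the differences of paths. No path lies in $\mathcal W$.

In round $t$ the policy chooses $a_t\in\mathcal A$ and observes $D_t=\langle a_t,\mu\rangle+\eta_t$. The vector $\mu\in\mathbb R^d$ is unknown. The noise $\eta_t$ is $R$-sub-Gaussian given the past and $a_t$. The policy knows $R>0$ and $T\ge3$. We make no identifiability assumption.

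Let $a_*$ be a shortest path and $\Delta_a=\langle a-a_*,\mu\rangle$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\Delta_{a_t}.$$
As in [1], instance-dependent statements assume that $a_*$ is unique.

A *design* is a vector $\alpha\ge0$ of path weights. A *profile* is a function $g(a)=\langle a-\hat a,\nu\rangle$ that is positive on every path except its *leader* $\hat a$. Its least positive value is $g_{\min}$. With $x_a=a-\hat a$, put
$$V(\alpha)=\sum_a\alpha_aaa^\top,\qquad H(\alpha)=\sum_a\alpha_ax_ax_a^\top .$$
These matrices are inverted on $\mathcal U$ and $\mathcal W$, respectively. A design is *feasible* for $g$ if $H(\alpha)$ is invertible and $\|x_b\|_{H(\alpha)^{-1}}\le g(b)$ for all $b\in\mathcal A$. Define
$$c(g)=\inf\Big\{\sum_a\alpha_ag(a):\alpha\text{ feasible for }g\Big\},\qquad c^*=2R^2c(\Delta).\tag{1}$$

Suppose the noise is $N(0,R^2)$, and a policy has regret $o(T^p)$ for every $p>0$ on every instance with a unique shortest path. Then $\liminf_T\mathrm{Reg}_T/\ln T\ge c^*$ [2, 3]. The program in [3] also gives a cost-free weight to $a_*$, and sending that weight to infinity yields (1). As in [3], optimality refers to policies that have no prior constraints on $\mu$.

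### 2.3 Design Challenges and Solution Strategies

Attaining $c^*$ involves two difficulties.

- **The profile is unknown.** Program (1) must be solved for estimated gaps, and a wrong estimate must be discarded before it causes much regret. We use stages of increasing accuracy, each of which must reproduce the estimate of the previous one.
- **The program is hard.** We solve it by slow sweeps through the paths while routing on the current leader.

Both strategies need a cheap way to obtain rough estimates, so we start there.

## 3 Exploration Designs

### 3.1 Markov Designs

Let $f$ be an $\mathsf s$–$\mathsf t$ flow that is positive on every link, and let $f_v$ be the flow through node $v$. Its *Markov design* is
$$\alpha_a=f_{\mathsf s}\prod_{e=(u,v)\in a}\frac{f_e}{f_u}.$$
This design puts total weight $f_e$ on the paths through $e$.

**Lemma 1.** *For the Markov design of $f$ and every path $a$,*
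$$\|a\|^2_{V(\alpha)^{-1}}=\sum_{e\in a}\frac1{f_e}-\sum_{v\in a,\ v\ne\mathsf s,\mathsf t}\frac1{f_v}.$$

The proof, in Appendix A.1, is the telescoping argument behind the loss estimator of Maiti et al. [9].

### 3.2 Cost-Weighted Designs

Call a function of paths *additive* if it is a sum of link weights. Constants are additive, since they can be charged to the links leaving $\mathsf s$. The variance in Lemma 1 is also additive. A poorly explored path can therefore be found by one longest path computation.

**Theorem 2.** *Let $w$ be additive and positive on $\mathcal A$. In $\mathrm{poly}(d)$ operations one can compute a design $\alpha$, supported on at most $d_0^2$ paths, such that*
$$\sum_a\alpha_aw(a)=1,\qquad \|a\|^2_{V(\alpha)^{-1}}\le2d_0\,w(a)\quad\text{for all }a\in\mathcal A.$$

**Lemma 3.** *Let $g$ be a profile, let $\alpha^0$ be the design of Theorem 2 for $w=g+g_{\min}$, and let $H_0=H(\alpha^0)$. Then $\|x_b\|^2_{H_0^{-1}}\le4d_0\,g(b)$ for all $b$. Moreover,*
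$$1/g_{\min}\le c(g)\le4d_0/g_{\min}.$$

The proofs are in Appendices A.2 and A.3.

## 4 Verifying a Leader: A Warm-Up

### 4.1 Design Intuitions

Suppose we are handed a profile $g$ and a feasible design $\alpha$. We can test $g$ by measuring it again with fresh packets. The program (1) treats the delay of the leader as known, so we sample the leader much more often than the other paths.

### 4.2 Design Details

Given a level $v>0$ and an accuracy $\rho\in(0,1)$, the procedure $\mathrm{Stage}(g,\alpha,v,\rho)$ works as follows.

1. Route $n_a=\lceil2R^2(1+\rho)v\alpha_a\rceil$ packets on each $a\ne\hat a$. Let $\mathcal T$ be the set of these rounds.
2. Route $\lceil|\mathcal T|/\rho\rceil$ packets on $\hat a$, and let $\bar D$ be their average delay.
3. Return the function $g'(b)=x_b^\top H(n)^{-1}\sum_{t\in\mathcal T}x_{a_t}(D_t-\bar D)$.

### 4.3 Deviation Analysis

**Lemma 4.** *Given the history before the stage, for every $b\ne\hat a$, every $z>0$ and either sign,*
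$$\Pr\big(\pm(g'(b)-\langle x_b,\mu\rangle)\ge z\,g(b)\big)\le e^{-vz^2}.$$

The proof is in Appendix A.4.

A suboptimal leader thus reproduces $g$ with probability about $e^{-v}$ at most. If $g$ is correct and $\alpha$ is optimal, the stage costs about $c^*v$. Taking $v\approx\ln T$ gives the desired regret, provided we can find $g$ and $\alpha$.

## 5 Plan-and-Verify Algorithm: An Adaptive Approach

### 5.1 Design Intuitions

The algorithm runs epochs that halve the uncertainty in the gaps. When the leader separates from the second best path, it begins a sequence of verification stages. Each stage plans its design from the preceding estimate. The algorithm commits if all the estimates agree, and otherwise moves to the next epoch.

Planning takes about $K$ rounds, up to polynomial factors, and these rounds are spent on the leader. Estimating all $K$ gaps at once already requires a confidence exponent of order $\ln K$. A constant multiple of that exponent makes the probability of planning with a wrong leader far smaller than $1/K$. The expected cost of waiting is then negligible.

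### 5.2 Efficient Implementation

A *sweep* visits the paths in lexicographic order, keeping only the current one. A *step* processes one path.

**Lemma 5.** *Given a profile $g$ and $\rho\in(0,1)$, one can compute a feasible design with $\sum_a\alpha_ag(a)\le e^{3\rho}c(g)$ that is supported on at most $d_0^2$ paths. The computation takes at most $CKd_0^2\kappa\rho^{-4}$ steps of $\mathrm{poly}(d,\ln(1/\rho))$ operations each, and stores $\mathrm{poly}(d)$ numbers.*

The proof is in Appendix A.5.

### 5.3 Design Details

Let $\bar k=\lfloor\log_4T\rfloor$ and $C_0=24\cdot10^5$. We have not optimized constants. For epoch $k$ and stage $j$, put
$$\varepsilon_k=2^{-k}R\sqrt{d_0\kappa},\qquad B_k=4^k\varepsilon_k=\frac{R^2d_0\kappa}{\varepsilon_k},\qquad \ell_k=\ln\frac T{4^k},$$
$$\rho_j=\frac{2^{-j}}{100},\qquad m_j=\frac{10(\kappa+j)}{\rho_j^2},\qquad S_j=\sum_{i=1}^jm_i(1-4\rho_i)^2 .$$

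In epoch $k\le\bar k$, let $J$ be the largest $j\ge1$ with $S_j\le\ell_k$, or $J=1$ if there is none. Put $v_0=m_0$, and $v_j=m_j\max\{1,\ell_k/S_J\}$ for $1\le j\le J$. Then
$$m_j\le v_j\le Cm_j,\qquad J\le C\ln(2+\ell_k),\qquad\sum_{j=1}^Jv_j(1-4\rho_j)^2=\max\{\ell_k,S_1\}.\tag{2}$$

Stage $j$ *passes* if its estimate $g_j$ satisfies
$$|g_j(b)-g_{j-1}(b)|\le4\rho_j\,g_{j-1}(b)\quad\text{for all }b\in\mathcal A.\tag{3}$$
Both estimates are additive, so checking (3) takes two shortest path computations.

**Algorithm 1 (Plan-and-Verify).** Set $\hat\mu_{-1}=0$. For $k=0,1,\dots,\bar k+1$:

1. Let $\hat a$ be a shortest path under $\hat\mu_{k-1}$. Put $g_{-1}(a)=\langle a-\hat a,\hat\mu_{k-1}\rangle$ and $w_k=g_{-1}+\varepsilon_k$. If $k=\bar k+1$, go to line 6.
2. Compute the design $\alpha$ of Theorem 2 for $w_k$. Route $\lceil C_0B_k\alpha_a\rceil$ packets on each $a$. Let $\hat\mu_k$ be the least squares estimate from these packets alone.
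3. If $g_{-1}(b)<\varepsilon_k$ for some $b\ne\hat a$, start the next epoch.
4. *(Stage 0.)* Put $g_0(a)=\langle a-\hat a,\hat\mu_k\rangle$. If stage 0 does not pass, start the next epoch.
5. *(Stages $j=1,\dots,J$.)*
   - Compute a design $\alpha$ by Lemma 5 for $(g_{j-1},\rho_j)$. Perform one step per round, and route on $\hat a$ meanwhile.
   - Put $g_j=\mathrm{Stage}(g_{j-1},\alpha,v_j,\rho_j)$.
   - If stage $j$ does not pass, start the next epoch.
6. Commit: route all remaining packets on $\hat a$.

The algorithm stops after $T$ packets, wherever it is. Line 3 is the top-two comparison of [1], which finds the second shortest path by deleting each link of $\hat a$ in turn.

### 5.4 Regret Analysis

**Theorem 6.** *On every directed acyclic network, Algorithm 1 uses $\mathrm{poly}(d,\ln T)$ memory and $\mathrm{poly}(d,\ln T)$ operations per packet. For every $T\ge3$ it satisfies both of the following bounds.*

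- *Instance-dependent regret:*
$$\mathrm{Reg}_T\le c^*\ln T+C\left[c^*\sqrt{\ln T\,\ln(K\ln T)}+\frac{R^2d_0\ln K}{\Delta_{\min}}+d_0^2\Delta_{\max}\ln\Big(\ln T+\frac{Rd_0}{\Delta_{\min}}\Big)\right].$$
- *Worst case regret, with ties allowed:*
$$\mathrm{Reg}_T\le C\Big[R\sqrt{d_0T\ln K}+d_0^2\Delta_{\max}\ln T\Big].$$

The proof is in Appendix A.6.

By Lemma 3,
$$\frac{2R^2}{\Delta_{\min}}\le c^*\le\frac{8R^2d_0}{\Delta_{\min}}.$$
The coefficient of $\ln T$ therefore improves on [1] by a factor of order at least $d_0\Delta_{\max}/\Delta_{\min}$, and it cannot be improved further. Since $\ln K\le d_0$, the worst case bound has leading term $O(Rd_0\sqrt T)$. This order is optimal on a chain of pairs of parallel links, which is the hypercube bandit [19, Chapter 24].

**Remark.** Apart from the term containing $\Delta_{\max}$, the first bound is $(1+o(1))c^*\ln T$ as soon as $\ln T\gg d_0\ln K$, uniformly over instances. At shorter horizons it gives $O(R^2d_0\ln(KT)/\Delta_{\min})$ plus that term, even if planning never finishes. We do not claim that it dominates the bound of [7] at such horizons.

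## 6 Hardness of Exact Optimality

Algorithm 1 may perform exponentially many operations in total. We now show that superpolynomial total time is necessary.

### 6.1 Design Intuitions

One packet can take several detours from the best path. We build a gadget with two detours that are cheaper to explore together than separately. Combining them requires crossing an expensive bridge. The crossing pays off only if a single packet can combine detours in many gadgets at once, and this condition will encode satisfiability. We use parallel links, which can be subdivided without changing $c^*$.

### 6.2 The Gadget

A gadget has three private nodes $h_1,h_2,h_3$. For $i=1,2$, it has two parallel *entry* links into $h_i$, a *return* link out of $h_i$, and a link $h_i\to h_3$. It also has two parallel links $h_3\to\mathsf t$. Each parallel pair has delays $\frac12+r$ and $\frac12-r$. Return links have delay $\frac12$, and links into $h_3$ have delay $0$.

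The *footprint* of a path in the gadget is a vector in $\mathbb R^7$, with basis $\mathsf u_1,\mathsf u_2,\mathsf v_1,\mathsf v_2,\mathsf z_1,\mathsf z_2,\mathsf z_3$. Coordinate $\mathsf u_i$ indicates return link $i$, and $\mathsf v_i$ indicates $h_i\to h_3$. Coordinate $\mathsf z_i$ is the indicator of the slower link in the parallel pair at $h_i$, minus that of the faster one.

The delay incurred in the gadget is the linear function $\delta$ of the footprint with $\delta(\mathsf u_i)=\delta(\mathsf v_i)=1$ and $\delta(\mathsf z_i)=r$. Let
$$\mathcal S=\{\mathsf u_i\pm\mathsf z_i,\ \ \mathsf v_i\pm\mathsf z_i\pm\mathsf z_3:\ i=1,2\},\qquad\mathcal D=\{\mathsf u_1+\mathsf u_2\pm\mathsf z_1\pm\mathsf z_2\}.$$
These are the twelve footprints of a single visit and the four footprints of two returning visits.

**Lemma 7.** *There are a rational $r\in(0,\frac14]$ and positive weights $(\alpha_b),(\lambda_b)$ on $\mathcal S$ with the following properties. Put*
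$$F=\sum_b\alpha_bbb^\top,\qquad M=F^{-1}\Big(\sum_b\lambda_bbb^\top\Big)F^{-1},\qquad c_0=\sum_b\alpha_b\delta(b).$$

1. *For all $b\in\mathcal S$, $b^\top F^{-1}b=\delta(b)^2$ and $b^\top Mb=\delta(b)$. Also, $\sum_b\lambda_b\delta(b)^2=c_0$.*
2. *The number $\pi=\max_{y\in\mathcal D}\,(y^\top My-\delta(y))$ is positive.*
3. *For each $\pi_0\in(0,\pi)$ there are $y\in\mathcal D$, numbers $\omega,\beta>0$, and positive weights $\alpha'$ such that $F'=\sum_b\alpha'_bbb^\top$ satisfies*
$$b^\top(F'+\omega yy^\top)^{-1}b=\delta(b)^2\ \ (b\in\mathcal S),\qquad\sum_b\alpha'_b\delta(b)+\omega(\delta(y)+\pi_0)=c_0-\beta .$$

The proof is in Appendix A.7. Part 3 says that double visits reduce the cost of exploration even when each pays a toll $\pi_0$.

### 6.3 The Hardness Result

To measure total time, we model a policy as a randomized Turing machine. It repeatedly names a path and a number of packets, in binary, and reads bits of their average delay. A commitment is a single such instruction. The policy is *fully polynomial* if its expected total running time is polynomial in $d$, $\ln T$, $\Delta_{\max}$ and $1/\Delta_{\min}$. This covers policies that explore efficiently for polynomially many rounds and then commit.

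**Theorem 8.** *There is an absolute constant $\gamma_*>0$ such that the following hold for $N(0,1)$ noise.*

1. *Given a network and a rational $\mu$, it is NP-hard to output a number in $[c^*,(1+\gamma_*)c^*]$.*
2. *Let $P$ be a polynomial and $\vartheta<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no fully polynomial policy satisfies, for all instances and horizons,*
$$\mathrm{Reg}_T\le(1+\gamma_*)c^*\ln T+P(d,\Delta_{\max},1/\Delta_{\min})(\ln T)^{\vartheta}.\tag{4}$$

The proof is in Appendix A.8. Algorithm 1 satisfies (4) with $0$ in place of $\gamma_*$ and any $\vartheta>\frac12$.

## 7 Related Works

Awerbuch and Kleinberg [22] introduced barycentric spanners for routing with end-to-end feedback, and [1] builds on them. Maiti et al. [9] gave an efficient, nearly minimax algorithm for adversarial delays. Ito et al. [7] used their estimator to obtain logarithmic stochastic regret together with adversarial guarantees, which we do not provide. Hallak and Mannor [10] earlier proposed Markov distributions as designs over paths.

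For linear bandits with listed actions, Lattimore and Szepesvári [3] attained $c^*$, and [4–6] added worst case bounds. Wagenmaker and Foster [23] study the lower-order terms of such results in general. Gopalan [20] obtains worst case regret $O(d\sqrt T)$ with one linear optimization call per round. Under semi-bandit feedback, Cuvelier, Combes and Gourdin [8] solve the Graves–Lai program for paths to any accuracy in pseudo-polynomial time. Our hard instances have polynomially bounded data, so Theorem 8 separates the two feedback models.

Several of our ingredients come from earlier work. Gap-weighted designs appear in [11, 12], and estimation followed by verification in [3, 6, 13]. Failure probabilities of order $4^k/T$ are used in [14, 21]. The update in Theorem 2 is the classical one for D-optimal design [24]. Encoding conflicts by pairs of intervals is familiar from [17]. To our knowledge, the new elements are the exact constant with polynomial resources per packet, and the gadget and hardness theorem of Section 6.

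## 8 Conclusion

With end-to-end feedback, the optimal regret constant can be attained with polynomial time per packet, polynomial memory and a polynomial remainder. With polynomial total time, a constant factor is lost unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not determined the best factor achievable in polynomial total time.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Fix $a$. Sums over nodes below exclude $\mathsf s$ and $\mathsf t$. The function
$$b\mapsto\sum_{e\in a\cap b}\frac1{f_e}-\sum_{v\in a\cap b}\frac1{f_v}$$
is additive, so it equals $\langle b,\phi\rangle$ for some $\phi\in\mathcal U$. Draw $b$ from the normalized design. Then
$$V(\alpha)\phi=\sum_{e\in a}\mathbb E[b\mid e\in b]-\sum_{v\in a}\mathbb E[b\mid v\in b].$$

Let $p_v$ and $q_v$ be the expected incidence vectors of the parts of $b$ before and after $v$, given $v\in b$. By the Markov property, the term for a link $e=(u,v)$ is $p_u+\mathbf 1_e+q_v$. The term for a node $v$ is $p_v+q_v$. Since $p_{\mathsf s}=q_{\mathsf t}=0$, the sum telescopes to $a$. Hence $\|a\|^2_{V(\alpha)^{-1}}=\langle a,\phi\rangle$. ∎

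### A.2 Proof of Theorem 2

The cost $\sum_a\alpha_aw(a)$ of a design depends only on its flow. For each link $e$, let $b_e$ minimize $w$ among the paths through $e$. Start with the unit-cost flow
$$f=\frac1d\sum_e\frac{b_e}{w(b_e)},$$
and let $V$ be the matrix of its Markov design. For $e\in a$ we have $1/f_e\le d\,w(a)$, so Lemma 1 gives $\|a\|_{V^{-1}}^2\le d^2w(a)$. The matrix $V'$ of any unit-cost design thus has $\mathrm{tr}(V^{-1}V')\le d^2$. Taking determinants on $\mathcal U$, we get $\det V'\le d^{2d_0}\det V$.

**Iteration.** Find a path $a$ maximizing the additive function $\|a\|^2_{V^{-1}}-2d_0w(a)$. Stop if the maximum is nonpositive. Otherwise put $h=1/(2d_0)$ and consider the unit-cost design with matrix
$$V'=(1-h)V+h\,\frac{aa^\top}{w(a)}.$$
It satisfies
$$\frac{\det V'}{\det V}\ge(1-h)^{d_0-1}(2-h)\ge\tfrac74e^{-1/2}>1.06 .$$

Replace it by the Markov design with the same flow, whose matrix we call $V''$. Since $\|a\|^2_{(V'')^{-1}}$ is additive, its weighted sum is the same under both designs. Hence $\mathrm{tr}((V'')^{-1}V')=d_0$, and the AM–GM inequality gives $\det V''\ge\det V'$. The iteration therefore stops after $O(d_0\ln d)$ updates. Only the flow needs to be stored.

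**Reducing the support.** Let $P_v$ be the measure that the final design induces on prefixes ending at $v$. It is the sum, over links $e=(u,v)$, of $(f_e/f_u)P_u$ with every prefix extended by $e$. Its moments of order at most two are thus determined by those of the measures $P_u$.

Process the nodes in topological order. At each node, use Carathéodory elimination to keep $O(d^2)$ prefixes with the same moments. At $\mathsf t$, eliminate once more while preserving only $V$. At most $d_0(d_0+1)/2$ paths remain. The diagonal of $V$ is the flow, so the cost is unchanged. ∎

### A.3 Proof of Lemma 3

Extend any linear functional $\theta$ on $\mathcal W$ to $\mathcal U$ by setting $\theta(\hat a)=0$. Then $\theta(x_a)=\theta(a)$ for all $a$. For $b\ne\hat a$, Cauchy–Schwarz gives
$$\theta(x_b)^2\le\|b\|^2_{V(\alpha^0)^{-1}}\sum_a\alpha^0_a\theta(x_a)^2\le4d_0\,g(b)\sum_a\alpha^0_a\theta(x_a)^2 .$$
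This proves the first claim. It follows that $(4d_0/g_{\min})\alpha^0$ is feasible, and its cost is at most $4d_0/g_{\min}$.

For the lower bound, take $b$ with $g(b)=g_{\min}$ and a link $e$ with $x_{b,e}\ne0$. Every feasible $\alpha$ satisfies
$$1=x_{b,e}^2\le g_{\min}^2\sum_a\alpha_ax_{a,e}^2\le g_{\min}\sum_a\alpha_ag(a).\qquad∎$$

### A.4 Proof of Lemma 4

Put $h_t=x_b^\top H(n)^{-1}x_{a_t}$ for $t\in\mathcal T$, and let $\bar\eta$ be the average noise on the leader. Then
$$g'(b)-\langle x_b,\mu\rangle=\sum_th_t\eta_t-\Big(\sum_th_t\Big)\bar\eta .$$
All coefficients are fixed before the stage. We have $\sum_th_t^2=\|x_b\|^2_{H(n)^{-1}}$ and $(\sum_th_t)^2\le|\mathcal T|\sum_th_t^2$. The error is therefore sub-Gaussian with variance proxy at most
$$R^2(1+\rho)\|x_b\|^2_{H(n)^{-1}}\le\frac{g(b)^2}{2v}.$$
The Chernoff bound completes the proof. ∎

### A.5 Proof of Lemma 5

Let $\mathcal H$ be the convex hull of the matrices $x_ax_a^\top/g(a)$, $a\ne\hat a$. Its elements are the matrices of unit-cost designs. By Lemma 3, $0\preceq H\preceq4d_0H_0$ on $\mathcal H$. With $p=\lceil\kappa/\rho\rceil$, define
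$$\phi_b(H)=\ln\frac{\|x_b\|^2_{(H+\rho H_0)^{-1}}}{g(b)^2},\qquad\Phi=\frac1p\ln\sum_{b\ne\hat a}e^{p\phi_b}.$$
The function $1/\|x\|^2_{A^{-1}}=\min\{\theta^\top A\theta:\langle x,\theta\rangle=1\}$ is concave in $A$. Hence each $\phi_b$ is convex, and so is $\Phi$. Moreover,
$$\max_b\phi_b\le\Phi\le\max_b\phi_b+\rho,\qquad \min_{\mathcal H}\Phi\le\ln c(g)+\rho .$$

Let $D$ be a difference of two elements of $\mathcal H$, and let $B=4d_0/\rho$. Then $\pm D\preceq B(H+\rho H_0)$. Differentiating the inverse in direction $D$ gives $|\phi_b'|\le B$ and $\phi_b''\le2B^2$. Hence $\Phi''\le(p+2)B^2$.

For a convex function whose second derivatives along such directions are at most $\Gamma$, the Frank–Wolfe method has error at most $2\Gamma/(n+2)$ after $n\ge1$ iterations [15, Theorem 1]. Thus $O(d_0^2\kappa\rho^{-4})$ iterations produce an $H$ with
$$\max_b\phi_b(H)\le\ln c(g)+2\rho .$$
The design underlying $H+\rho H_0$ costs at most $1+\rho$. Multiplying it by $\max_be^{\phi_b(H)}$ makes it feasible, with cost at most $e^{3\rho}c(g)$.

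Each iteration uses one sweep to accumulate the gradient and one to find the best vertex. The $p$th powers are computed by repeated squaring. One last sweep finds the scaling factor. After each update, Carathéodory elimination preserves the matrix and the cost while keeping at most $\binom{d_0}2+1\le d_0^2$ paths. ∎

### A.6 Proof of Theorem 6

The computational claims follow from Theorem 2 and Lemma 5, since every epoch routes at least one packet.

For the regret, let the algorithm continue past round $T$ with zero noise, and charge any commitment for $T$ rounds. This can only increase the regret. Let $q_k$ be the probability that epoch $k$ is reached.

**1. Rough estimates.** By Theorem 2, given the history before epoch $k$, the error $\langle a,\hat\mu_k-\mu\rangle$ is sub-Gaussian with variance proxy at most
$$\frac{2R^2d_0w_k(a)}{C_0B_k}=\frac{2\varepsilon_kw_k(a)}{C_0\kappa}.\tag{5}$$
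Define
$$Y_k=\max_a\frac{|\langle a,\hat\mu_k-\mu\rangle|}{\sqrt{\varepsilon_kw_k(a)}},\qquad\xi_k=\max_a\Big(|\langle a,\hat\mu_k-\mu\rangle|-\frac{\Delta_a}{100}\Big)\ge0 .$$
Set both to zero if epoch $k$ is not reached, and set $\xi_{-1}=0$. A union bound gives $\Pr(Y_k>y)\le e^{-\kappa(y^2-1)}$, so $\mathbb EY_k^8\le C$.

In an epoch $k\ge1$, the function $g_{-1}$ satisfies
$$|g_{-1}(a)-\Delta_a|\le\frac{\Delta_a}{100}+2\xi_{k-1}.\tag{6}$$
The upper bound on $g_{-1}(a)$ follows by applying the definition of $\xi_{k-1}$ to $a$ and $\hat a$. The lower bound follows from $g_{-1}(a)\ge\langle a-a_*,\hat\mu_{k-1}\rangle$.

Thus $w_k(a)\le2\Delta_a+2\xi_{k-1}+\varepsilon_k$, and this also holds for $k=0$. Using $Y\sqrt{\varepsilon w}\le w/200+50Y^2\varepsilon$, we obtain
$$\xi_k\le\frac{\xi_{k-1}}{100}+(1+50Y_k^2)\varepsilon_k.$$
Minkowski's inequality and induction give $\mathbb E\xi_k^4\le C\varepsilon_k^4$.

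Put $X_k=2+4\xi_{k-1}/\varepsilon_k$. It is determined before epoch $k$, and $\mathbb EX_k^2\le C$. By (6),
$$\Delta_a\le X_kw_k(a)\quad\text{for all }a\text{ and }k\ge1.\tag{7}$$
Line 2 therefore costs at most $C_0X_kB_k+d_0^2\Delta_{\max}$ when $k\ge1$. Epoch 0 routes at most $C_0+d_0^2$ packets and ends at line 3.

**2. Good and bad stages.** Fix an epoch that gets past line 3, and write $g(b)=\langle b-\hat a,\mu\rangle$. Since $\sum_j4\rho_j=0.08$, every passing stage has $g_j\ge g_{-1}/2$. In particular, $g_j$ is a profile whose least positive value is at least $\varepsilon_k/2$.

For every executed stage $j\ge0$, conditionally on the history before its samples,
$$\Pr\big(\pm(g_j(b)-g(b))\ge z\,g_{j-1}(b)\big)\le e^{-v_jz^2}\qquad(b\ne\hat a).\tag{8}$$
For $j\ge1$ this is Lemma 4. For $j=0$, we have $w_k(\hat a)=\varepsilon_k\le g_{-1}(b)$ and $w_k(b)\le2g_{-1}(b)$. By (5), the variance proxy is at most
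$$\frac{2(1+\sqrt2)^2g_{-1}(b)^2}{C_0\kappa}\le\frac{g_{-1}(b)^2}{2v_0}.$$

Call an executed stage $j$ *good* if $|g_j-g|\le\rho_jg_{j-1}$ on $\mathcal A$, and *bad* otherwise. By (8), it is bad with conditional probability at most $e^{-9\kappa-10j}$.

If stage $j-1$ is good and passes, then $g_{j-2}\le g_{j-1}/0.96$, and so
$$|g_{j-1}-g|\le3\rho_j\,g_{j-1}\quad\text{on }\mathcal A.\tag{9}$$
If (9) holds and stage $j$ is good, then stage $j$ passes.

Call an executed stage $j\ge1$ *regular* if none of the stages $j-1,\dots,J$ of its epoch is bad. By the last two observations, an epoch with a regular stage commits. Hence all regular stages belong to a single epoch.

**3. Irregular stages.** Consider any stage $j\ge1$. By Lemmas 3 and 5, its design has $g_{j-1}$-cost at most $Cd_0/\varepsilon_k$. Its total weight off the leader is at most $Cd_0/\varepsilon_k^2$. By (7), $\Delta_{\hat a}\le X_k\varepsilon_k$, and $\Delta_a\le4X_kg_{j-1}(a)$ for $a\ne\hat a$. Its samples therefore cost at most
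$$C\rho_j^{-1}\Big(\frac{X_kB_kv_j}{\kappa}+d_0^2\Delta_{\max}\Big).$$
Its planning rounds cost at most $CKd_0^2\kappa\rho_j^{-4}\Delta_{\max}$. Since $v_j/\kappa\le C(1+j)4^j$, the total is at most
$$C\,16^j\big(X_kB_k+K\kappa\,d_0^2\Delta_{\max}\big).$$

Given the history before the epoch, stage $j$ is executed and irregular with probability at most $2e^{-9\kappa-10(j-1)}$. Also, $K\kappa\le e^{2\kappa}$. Summing over $j$, the irregular stages of epoch $k$ have conditional expected cost at most $C(X_kB_k+d_0^2\Delta_{\max})$.

**4. Commitments.** If $\hat a$ is suboptimal, then $g(a_*)<0$. Passing stage $j$ requires
$$g_j(a_*)-g(a_*)\ge(1-4\rho_j)g_{j-1}(a_*).$$
By (8) and (2), stages $1,\dots,J$ all pass with conditional probability at most $e^{-\ell_k}=4^k/T$. The conditional expected cost of committing in epoch $k\le\bar k$ is thus at most $4^kX_k\varepsilon_k=X_kB_k$. The same bound holds in epoch $\bar k+1$, because $T<4^{\bar k+1}$.

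Combining steps 1, 3 and 4 with Cauchy–Schwarz, the expected regret outside regular stages is at most
$$C\sum_{k=0}^{\bar k+1}\big(B_k\sqrt{q_k}+d_0^2\Delta_{\max}\,q_k\big).\tag{10}$$

**5. Regular stages.** In a regular stage (9) holds. Hence $\hat a$ is the unique shortest path, $g=\Delta$, and $\Delta_{\min}\ge\varepsilon_k/3$. Planning rounds and samples of the leader then cost nothing.

By (9), a design feasible for $\Delta$ becomes feasible for $g_{j-1}$ when multiplied by $(1+3\rho_j)^2$. Therefore
$$c(g_{j-1})\le\frac{(1+3\rho_j)^2}{1-3\rho_j}\,c(\Delta).$$
By Lemma 5, the stage costs at most $c^*v_j(1+C\rho_j)+d_0^2\Delta_{\max}$.

The numbers $v_j\rho_j$ at least double with $j$. So
$$\sum_{j=1}^Jv_j\rho_j\le2v_J\rho_J\le C\sqrt{v_J(\kappa+J)} .$$
By (2) and $S_1\le C\kappa$, all regular stages together cost at most
$$c^*\Big(\ell_k+C\kappa+C\sqrt{(\ell_k+\kappa)(\kappa+J)}\Big)+Jd_0^2\Delta_{\max},\tag{11}$$
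where $k$ is their common epoch.

**6. Worst case regret.** We have $B_k=\varepsilon_0\sqrt T\,e^{-\ell_k/2}$ and $\sum_{k\le\bar k+1}B_k\le4\varepsilon_0\sqrt T$. Hence (10) is at most $C(\varepsilon_0\sqrt T+d_0^2\Delta_{\max}\ln T)$.

If a regular stage occurs in epoch $k$, Lemma 3 and $\Delta_{\min}\ge\varepsilon_k/3$ give $c^*\le24B_k/\kappa$. The first term of (11) is then at most
$$CB_k(1+\ell_k)\le C\varepsilon_0\sqrt T .$$
Since $\varepsilon_0=R\sqrt{d_0\kappa}$, the worst case bound follows.

**7. Instance-dependent regret.** Suppose $1\le k\le\bar k$, $\varepsilon_k\le\Delta_{\min}/2$ and $\xi_{k-1}\le\Delta_{\min}/200$. By (6), $|g_{-1}(a)-\Delta_a|\le\Delta_a/50$ for $a\ne a_*$. Hence $\hat a=a_*$, the epoch gets past line 3, and (9) holds for $j=0$.

The epoch then commits unless some stage is bad, which has probability less than $1/32$. By Markov's inequality for $\xi_{k-1}^4$,
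$$q_{k+1}\le C\Big(\frac{\varepsilon_k}{\Delta_{\min}}\Big)^4+\frac{q_k}{32}.$$
With $\Delta'=\min\{\Delta_{\min},\varepsilon_0\}$, induction gives $q_k\le\min\{1,C(\varepsilon_k/\Delta')^4\}$. Thus (10) is at most
$$\frac{C\varepsilon_0^2}{\Delta'}+Cd_0^2\Delta_{\max}\ln\Big(2+\frac{\varepsilon_0}{\Delta_{\min}}\Big).$$
Here $\varepsilon_0^2/\Delta'\le R^2d_0\kappa/\Delta_{\min}+\Delta_{\max}$ and $\varepsilon_0\le CRd_0$.

In (11), use $\ell_k\le\ln T$, $J\le C\ln(2+\ln T)$ and $c^*\kappa\le8R^2d_0\kappa/\Delta_{\min}$. Adding the two bounds proves the theorem. ∎

### A.7 Proof of Lemma 7

Divide $\mathcal S$ into four *classes*, according to which of $\mathsf u_1,\mathsf u_2,\mathsf v_1,\mathsf v_2$ appears.

**Part 1.** The twelve matrices $bb^\top$ are linearly independent. In a linear combination, the entries $(\mathsf u_i,\mathsf u_i)$ and $(\mathsf u_i,\mathsf z_i)$ determine the two coefficients of class $\mathsf u_i$. The entries $(\mathsf v_i,\mathsf v_i)$, $(\mathsf v_i,\mathsf z_i)$, $(\mathsf v_i,\mathsf z_3)$ and $(\mathsf z_i,\mathsf z_3)$ determine the four coefficients of class $\mathsf v_i$.

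The map $\alpha\mapsto(b^\top F^{-1}b)_{b\in\mathcal S}$ has Jacobian $-\Gamma$, where $\Gamma_{bb'}=(b^\top F^{-1}b')^2$. This is the Gram matrix of the matrices $F^{-1/2}bb^\top F^{-1/2}$, so it is invertible.

At $r=0$, give weight $7/10$ to each member of the $\mathsf u$ classes and $21/40$ to each member of the $\mathsf v$ classes. Then
$$F=\mathrm{diag}\big(\tfrac75,\tfrac75,\tfrac{21}{10},\tfrac{21}{10},\tfrac72,\tfrac72,\tfrac{21}5\big).$$
Since $\frac57+\frac27=\frac{10}{21}+\frac27+\frac5{21}=1$, we have $b^\top F^{-1}b=1=\delta(b)^2$ for all $b$. Also $(\Gamma\alpha)_b=b^\top F^{-1}b=1$, so $\Gamma^{-1}\delta=\alpha$ is positive.

By the inverse function theorem, for small rational $r>0$ there is a positive $\alpha$ with $b^\top F^{-1}b=\delta(b)^2$ on $\mathcal S$. By continuity, $\lambda=\Gamma^{-1}\delta$ is still positive. Then $b^\top Mb=(\Gamma\lambda)_b=\delta(b)$, and
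$$\sum_b\lambda_b\delta(b)^2=\mathrm{tr}(MF)=c_0.$$

**Part 2.** Let $\Lambda=\sum_b\lambda_bbb^\top=FMF$. Both $\Lambda$ and $M$ are positive definite. By part 1, $\pi$ is twice the largest of the four cross terms
$$(\mathsf u_1\pm\mathsf z_1)^\top M(\mathsf u_2\pm\mathsf z_2).\tag{12}$$

Change basis by replacing each $\mathsf u_i$ and $\mathsf v_i$ with the $\alpha$-weighted mean of its class, keeping the $\mathsf z_i$. In this basis $F$ is the direct sum of a diagonal $4\times4$ block and a block $F_Z$ on the $\mathsf z$ coordinates.

No member of $\mathcal S$ has a component along two class means. Hence the entry of $\Lambda$ between the means of classes $\mathsf u_1$ and $\mathsf u_2$ is zero, and so is the same entry of $M$. This entry of $M$ is an average of the terms (12) with positive weights.

Suppose $\pi\le0$. Then all four terms (12) vanish, so $\mathsf z_1^\top M\mathsf z_2=0$. On class $\mathsf v_i$, compare the coefficients of the product of the two signs in the identities $b^\top Mb=\delta(b)$ and $b^\top F^{-1}b=\delta(b)^2$. This gives
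$$\mathsf z_i^\top M\mathsf z_3=0,\qquad(F_Z^{-1})_{i3}=r^2\qquad(i=1,2).\tag{13}$$
The $\mathsf z$ block $M_Z$ of $M$ is therefore diagonal, with positive diagonal entries.

No member of $\mathcal S$ has components along both $\mathsf z_1$ and $\mathsf z_2$, in either basis. Hence $(F_Z)_{12}=0$ and $(\Lambda_Z)_{12}=0$. Since $\Lambda_Z=F_ZM_ZF_Z$,
$$0=(\Lambda_Z)_{12}=(F_Z)_{13}(M_Z)_{33}(F_Z)_{23}.$$
So $(F_Z)_{i3}=0$ for some $i\in\{1,2\}$. Row $i$ of $F_Z$ then vanishes off the diagonal, which gives $(F_Z^{-1})_{i3}=0$. This contradicts (13).

**Part 3.** Let $y\in\mathcal D$ attain $\pi$. Since $\Gamma$ is invertible, for small $\omega$ there are positive weights $\alpha(\omega)$, differentiable in $\omega$ and with $\alpha(0)=\alpha$, such that
$$F_\omega=\sum_b\alpha_b(\omega)bb^\top+\omega yy^\top$$
satisfies $b^\top F_\omega^{-1}b=\delta(b)^2$ on $\mathcal S$.

Differentiating the constant $\sum_b\lambda_bb^\top F_\omega^{-1}b$ at $\omega=0$ gives $\mathrm{tr}(M\dot F_0)=0$. That is,
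$$\sum_b\dot\alpha_b(0)\delta(b)+\delta(y)+\pi=0.$$
The function $\sum_b\alpha_b(\omega)\delta(b)+\omega(\delta(y)+\pi_0)$ thus has value $c_0$ and derivative $\pi_0-\pi<0$ at zero. Take $\omega>0$ small. ∎

### A.8 Proof of Theorem 8

**1. The source problem.** There is a constant $\gamma\in(0,1)$ for which the following problem is NP-hard. We are given $n$ clauses of at most three literals. Each variable occurs twice with one sign and once with the other. We must distinguish satisfiable formulas from those in which at most $(1-\gamma)n$ clauses can be satisfied.

This follows from the gap hardness of 3SAT with five occurrences per variable [16]. Replace each variable by five copies, one per occurrence, joined by a cycle of implications. If the copies disagree, an implication is violated, and resetting them to their majority value breaks at most two original clauses. A constant gap is therefore preserved.

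Fix $r$ from Lemma 7 and a rational $\pi_0\in((1-\gamma)\pi,\pi)$. Take $y,\omega,\alpha',\beta$ from part 3 of the lemma. Constants hidden in $O(\cdot)$ depend only on these choices. We will take a small rational constant $\epsilon>0$ and a large integer constant $L$, and assume that $n$ is large. Put
$$c_1=c_0-\beta/4,\qquad c_2=c_0-\beta/8 .$$

**2. The network.** For a formula with $m$ variables, build two *rails*,
$$\mathsf s\to\mathsf p_0\to\dots\to\mathsf p_n\to\mathsf t,\qquad\mathsf s\to\mathsf q_0\to\dots\to\mathsf q_{2m}\to\mathsf t.$$
The link $\mathsf s\to\mathsf q_0$ has delay $\epsilon$, and all other rail links have delay $0$. Add a *bridge* $\mathsf p_n\to\mathsf q_0$ with delay $\tau=\pi_0n$.

Each literal occurrence receives one interval on each rail.

- An occurrence in clause $i$ receives $[\mathsf p_{i-1},\mathsf p_i]$.
- The two like-signed occurrences of variable $i$ receive $[\mathsf q_{2i-2},\mathsf q_{2i-1}]$ and $[\mathsf q_{2i-1},\mathsf q_{2i}]$. The third receives $[\mathsf q_{2i-2},\mathsf q_{2i}]$.

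A set of occurrences has link-disjoint intervals on both rails exactly when its members lie in different clauses and can be made true simultaneously.

Attach $L$ gadgets to each occurrence. The entry links of $h_1$ leave the start of its first interval, and the return link of $h_1$ enters the end of that interval. Attach $h_2$ to the second interval in the same way. The number $N$ of gadgets satisfies $nL\le N\le3nL$. The network is acyclic, the first rail is $a_*$, and $\Delta_{\min}=\epsilon$.

Let $y_\iota(a)$ be the footprint of $a$ in gadget $\iota$. Let $\mathsf f$ and $\mathsf f'$ be the coordinates indicating $\mathsf s\to\mathsf q_0$ and the bridge. Together these form a coordinate system on $\mathcal W$, because a circulation on which they all vanish is supported on a tree. They vanish on $a_*$, and
$$\Delta_a=\epsilon\,\mathsf f(a)+\tau\,\mathsf f'(a)+\sum_\iota\delta(y_\iota(a)).$$

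For $b\in\mathcal S$, let $a_{\iota,b}$ be the *elementary* path that has footprint $b$ in gadget $\iota$ and uses neither the bridge nor any other gadget. Its gap is $\delta(b)$ or $\delta(b)+\epsilon$.

**3. Satisfiable formulas have $c(\Delta)\le Nc_1$.** Fix a satisfying assignment, and select one true occurrence in each clause. Use the following design.

- Each $a_{\iota,b}$ has weight $\alpha'_b$ if $\iota$ belongs to a selected occurrence, and weight $\alpha_b$ otherwise.
- Total weight $\omega L$ is spread according to a random path that crosses the bridge. Independently for each selected occurrence, this path picks one of the $L$ gadgets uniformly and leaves footprint $y$ there.
- The bridge path that visits no gadget has weight $\tau^{-2}$.
- The second rail has weight $\epsilon^{-2}$, plus $\epsilon^{-1/2}$ times the total weight of the elementary paths.

The tolls of the random path total $\omega L\tau$, which is $\omega\pi_0$ for each of the $nL$ selected gadgets. By Lemma 7, the design costs at most
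$$Nc_0-\beta nL+O(\sqrt\epsilon\,N)+1/\epsilon+1/\tau.$$

To bound its matrix $H$ from below, we use two facts. First, for elementary paths on the second rail,
$$(\mathsf f+b)(\mathsf f+b)^\top\succeq(1-\sqrt\epsilon)\,bb^\top-\epsilon^{-1/2}\,\mathsf f\mathsf f^\top .$$
Second, the second moment of the random path dominates its covariance. That covariance is block diagonal, with block $L^{-1}(I-\Pi)\otimes yy^\top$ for each selected occurrence. Here $\Pi$ is the projection onto constant vectors in $\mathbb R^L$.

Hence $H\succeq(1-\sqrt\epsilon)\tilde H$, where $\tilde H$ is block diagonal. Its blocks are $\epsilon^{-2}$ on $\mathsf f$, $\tau^{-2}$ on $\mathsf f'$, $F$ on each unselected gadget, and
$$(I-\Pi)\otimes(F'+\omega yy^\top)+\Pi\otimes F'$$
on each selected occurrence.

A vector $b\in\mathcal S$ placed in an unselected gadget has squared $\tilde H^{-1}$-norm $\delta(b)^2$. In a selected gadget its squared norm is
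$$(1-1/L)\,\delta(b)^2+b^\top(F')^{-1}b/L .$$
Every $x_a$ is a sum of such vectors and possibly $\mathsf f$ or $\mathsf f'$, and the corresponding delays sum to $\Delta_a$. The triangle inequality gives $\|x_a\|^2_{\tilde H^{-1}}\le(1+O(1/L))\Delta_a^2$. Rescaling the design makes it feasible, so
$$c(\Delta)\le\frac{1+O(1/L)}{1-\sqrt\epsilon}\Big(N\big(c_0-\beta/3+O(\sqrt\epsilon)\big)+\frac1\epsilon+\frac1\tau\Big)\le Nc_1$$
for small $\epsilon$, large $L$ and large $n$.

**4. The other formulas have $c(\Delta)\ge Nc_2$.** Suppose at most $(1-\gamma)n$ clauses can be satisfied. A path that avoids the bridge has all its footprints in $\mathcal S\cup\{0\}$. A path that crosses it has at most $(1-\gamma)n$ footprints in $\mathcal D$. It has at most one further footprint outside $\mathcal S\cup\{0\}$, in the gadget through which it reaches $\mathsf t$. Since $(1-\gamma)\pi n+O(1)\le\tau$, Lemma 7 gives
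$$\sum_\iota y_\iota(a)^\top My_\iota(a)\le\Delta_a\quad\text{for every path }a.$$

Define $\theta_{\iota,b}\in\mathbb R^d$ so that
$$\langle a,\theta_{\iota,b}\rangle=-(1+4\epsilon)\,\frac{y_\iota(a)^\top F^{-1}b}{\delta(b)}.$$
The previous inequality becomes
$$\sum_{\iota,b}\lambda_b\delta(b)^2\langle a,\theta_{\iota,b}\rangle^2\le(1+4\epsilon)^2\Delta_a .$$
The weights on the left sum to $Nc_0$. For small $\epsilon$, it follows that every nonnegative vector $(n_a)$ satisfies
$$\sum_an_a\Delta_a\ge Nc_2\,\min_{\iota,b}\sum_an_a\langle a,\theta_{\iota,b}\rangle^2.\tag{14}$$

We have $\langle a_*,\theta_{\iota,b}\rangle=0$. Since $\delta(b)\ge\frac12$, we also have
$$\langle a_{\iota,b},\theta_{\iota,b}\rangle=-(1+4\epsilon)\delta(b)\le-\Delta_{a_{\iota,b}}-\epsilon.\tag{15}$$
By Cauchy–Schwarz, every sum in the minimum in (14) is at least $1$ when $(n_a)$ is feasible. So $c(\Delta)\ge Nc_2$.

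Choose a rational $c'\in(c_1,c_2)$ and $\gamma_*>0$ with $(1+\gamma_*)c_1<c'$. Steps 3 and 4 prove part 1.

**5. The alternative instances.** For part 2, we first check that $a_{\iota,b}$ is the unique shortest path under $\mu'=\mu+\theta_{\iota,b}$. By (15), its delay is at most $-\epsilon$. Every other path has nonnegative delay, for the following reasons.

- A bridge path has delay at least $\tau-O(1)$.
- No two members of $\mathcal S$ are parallel, so $b'^\top F^{-1}b<\delta(b')\delta(b)$ for $b'\ne b$. For small $\epsilon$, such a footprint $b'$ in gadget $\iota$ contributes a nonnegative delay.
- Footprint $b$ contributes at least $-6\epsilon$, while a visit to any other gadget costs at least $\frac12$.

Thus each $\mu'$ has minimum gap at least $\epsilon$ and maximum gap $O(n)$.

**6. Simulating a policy.** Suppose a fully polynomial policy satisfies (4). Take $T=2^{n^h}$, with $h$ a large enough constant that the last term of (4) is at most $\ln T$ on $\mu$ and on every $\mu'$.

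Simulate the policy on $\mu$. Each instruction requires one Gaussian sample, whose bits can be generated in polynomial time with negligible total variation error. Compute $Z=\sum_t\Delta_{a_t}$, and accept if $Z\le2Nc'\ln T$.

If the formula is satisfiable, then $\mathbb EZ\le(2(1+\gamma_*)Nc_1+1)\ln T$. By Markov's inequality, we accept with probability at least a constant $p_0>0$. Cut off the simulation, and reject, at $2/p_0$ times the polynomial bound on its expected running time. The acceptance probability remains at least $p_0/2$.

Now suppose at most $(1-\gamma)n$ clauses can be satisfied, and put $\zeta=1-c'/c_2$. By (14) and $\Delta_{\min}=\epsilon$, acceptance implies that for some $\theta=\theta_{\iota,b}$ the following event $\mathcal E$ occurs:
$$I:=\tfrac12\sum_t\langle a_t,\theta\rangle^2\le(1-\zeta)\ln T,\qquad\text{and }a_*\text{ is used at least }T/2\text{ times.}$$

We bound its probability by the change of measure of [18]. Under $\mu$, the log-likelihood ratio of $\mu$ to $\mu'=\mu+\theta$ is $I+Q$, where $Q=-\sum_t\langle a_t,\theta\rangle\eta_t$. We have $\mathbb E_\mu e^{zQ-z^2I}=1$ for every $z$. Taking $z=\zeta/4$ gives
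$$\Pr{}_\mu\big(\mathcal E,\ Q>\tfrac\zeta2\ln T\big)\le T^{-\zeta^2/16}.$$
On the rest of $\mathcal E$, the likelihood ratio is at most $T^{1-\zeta/2}$.

Under $\mu'$, the event $\mathcal E$ entails regret at least $\epsilon T/2$. By (4) and Lemma 3, the expected regret under $\mu'$ is $\mathrm{poly}(n)$. Hence $\Pr_{\mu'}(\mathcal E)\le\mathrm{poly}(n)/T$, and
$$\Pr{}_\mu(\mathcal E)\le T^{-\zeta^2/16}+\mathrm{poly}(n)\,T^{-\zeta/2}.$$
A union bound over the $12N$ alternatives shows that we accept with probability $o(1)$.

A constant number of independent repetitions now decides the source problem with bounded error in polynomial time. Therefore $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
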